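# A whitening criterion for deconvolved gaussian noise in a wavelet packet representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the blurs for which deconvolved gaussian noise has, in some wavelet packet basis, a correlation matrix with condition number bounded independently of the sample size. The answer depends on the binary expansions of the frequencies at which the blur vanishes. Daubechies and Symmlet packets require terminating expansions, and we give their exact range. A suitable single finite filter exists if and only if the expansions are eventually periodic. Suitable filters of bounded length, varying through the tree, exist if and only if the expansions terminate or have bounded runs. For a box car blur of odd length, no Daubechies packet basis improves the conditioning of the pixel basis by more than a constant factor. We compute the resulting excess code length and construct filters which remove the defect.

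# Chapter 1. Introduction

This paper classifies the blurs whose deconvolved noise can be made nearly uncorrelated by a wavelet packet transform. We derive a criterion for a given family of filters and then solve it for three classes of filters. With frequencies measured in cycles per sample, the result (Theorem 3.1) is as follows. Each condition is necessary and sufficient.

| Filters allowed | Frequencies at which the blur may vanish |
|---|---|
| A given Daubechies or Symmlet filter | Dyadic rationals, in complete sets of equal denominator and equal order, the order being limited by the Sobolev regularity of the scaling function |
| One finite filter, designed for the blur | Rationals, to any order |
| Filters of bounded length, varying through the tree | Numbers whose binary expansion terminates or has bounded runs of equal digits, to any order |

## 1.1. Deconvolution in wavelet packet bases

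Let $y=u*\theta+\eta$, where $u$ is a known blur and $\eta$ is white gaussian noise of unit variance. Inverting the blur gives $\theta$ plus noise with spectrum $S=|\hat u|^{-2}$. Coefficientwise model selection uses only the diagonal of the noise covariance, so it needs a basis in which that diagonal represents the whole matrix. When $\hat u$ vanishes only at the highest frequency, the mirror wavelets of Kalifa, Mallat and Rougé serve this purpose [KM03, KMR03].

Fossgaard [Fos05, Chapter 4] applies his invariant code length principle in that basis, and then goes on to a $9\times9$ box car blur. There he selects a Symmlet packet basis on whose nominal frequency boxes $1/|\hat u|$ varies by a bounded factor, and again keeps only the diagonal. This raises the question studied here: **for which blurs does a wavelet packet basis with the required property exist?**

## 1.2. Decorrelation, aliasing, weights

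For a single pole of $S$ at $0$ or $1/2$, the positive result amounts to the wavelet characterization of Sobolev spaces [Dah96, KM03]. For poles elsewhere, Whitcher [Whi01] and Collet and Fadili [CF06] use packet bases to decorrelate Gegenbauer processes, and [CF06] proves decay of individual covariances. Atto and Pastor [AP08] prove decorrelation for bounded spectra as the depth and the filter order tend to infinity. These packet results do not bound the condition number for a fixed filter. To our knowledge, no necessary and sufficient condition has been given.

The imperfect frequency localization of wavelet packets is classical [CMW92], and [Nie26] contains recent results on their size and basis properties in $L^p$. In multigrid methods for Toeplitz matrices, one follows the zero of a symbol under frequency doubling and makes the projector vanish at its mirror point [FS91, ADS04]. Our filters use this idea under the additional constraint of orthogonality. Filters with extra zeros have also been used to improve regularity [Oja01]. Our main analytic tool is the weighted martingale inequality of Thiele, Treil and Volberg [TTV15].

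## 1.3. Organization of the paper

Chapter 2 states the criterion and Chapter 3 the classification. Chapter 4 treats box car blurs in terms of conditioning, code length and risk. The longer proofs are in the appendices.

# Chapter 2. Development of a whitening criterion

## 2.1. Definition of the noise model

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|\omega|$ be the distance from $\omega\in\mathbb T$ to $0$, and put $e(t)=\exp(2\pi\mathrm i t)$. For $N=2^J$ let $G_N=N^{-1}\mathbb Z/\mathbb Z$. The Fourier vectors are $e_\omega(t)=N^{-1/2}e(\omega t)$, $\omega\in G_N$. We write $f\asymp g$ when $f/g$ lies between two positive constants.

A *spectrum* is an even function $S$, continuous off a finite nonempty set $Z\subset\mathbb T$, such that
$$S(\omega)\asymp\prod_{a\in Z}|\omega-a|^{-2\nu(a)},\qquad \nu(a)>0 .$$
Put $\nu=0$ off $Z$, $\bar\nu=\max\nu$ and $S^{-1}=1/S$. For a real, finitely supported blur, $S=|\hat u|^{-2}$ and $\nu(a)$ is the order of the zero $a$. Gegenbauer spectra are also included.

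For $\mu\ge0$ put $S_\mu=1/(S^{-1}+\mu)$ and define the circulant covariance $K=K_{N,\mu}$ by
$$Ke_\omega=S_\mu(\omega)e_\omega .$$
The value $\mu=0$ corresponds to exact deconvolution and is allowed when $Z\cap G_N=\emptyset$. Constants may depend on $S$ and on the filters, but never on $N$ or $\mu$.

## 2.2. Definition of the libraries

A *filter* of even length $\ell$ is a function $m(\omega)=\sum_{k=0}^{\ell-1}h_ke(-k\omega)$ with real coefficients such that
$$|m(\omega)|^2+|m(\omega+\tfrac12)|^2=1 .$$
Put $m_0=m$ and $m_1(\omega)=e(-(\ell-1)\omega)\,\overline{m(\omega+\frac12)}$.

A *library* assigns a filter $m^\epsilon$ of a common length $\ell$ to each finite binary word $\epsilon$. It is *stationary* if all the filters equal one filter $m$. It is of *Daubechies type* if moreover $m(0)=1$ and $1/2$ is the only zero of $m$. The Haar, Daubechies and Symmlet libraries are of this type [Dau92].

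For a word of length $j=|\epsilon|$ and $i\in\{0,1\}$ define
$$M_\emptyset=1,\qquad M_{\epsilon i}(\omega)=M_\epsilon(\omega)\,m^\epsilon_i(2^j\omega),\qquad P_\epsilon=|M_\epsilon|^2 .$$
The functions $P_\epsilon$ are even, and induction gives
$$P_{\epsilon0}+P_{\epsilon1}=P_\epsilon,\qquad \sum_{2^j\omega=x}P_\epsilon(\omega)=1\quad(x\in\mathbb T).\tag{2.1}$$
Thus
$$T_\epsilon F(x)=\sum_{2^j\omega=x}P_\epsilon(\omega)F(\omega)$$
is an average of $F$ over the frequencies which alias to $x$.

For $j\le J$, $x\in G_{N/2^j}$ and $0\le k<N/2^j$ put
$$v_{\epsilon,x}=\sum_{2^j\omega=x}M_\epsilon(\omega)e_\omega,\qquad w_{\epsilon,k}=(2^j/N)^{1/2}\sum_x e(-kx)\,v_{\epsilon,x}.$$
These are two orthonormal bases of one space $V_\epsilon$, whose orthogonal projection we denote by $\Pi_\epsilon$. The $w_{\epsilon,k}$ are the periodic *wavelet packets*. They are real, are translates of one another by multiples of $2^j$, and are supported in circular intervals of length at most $\ell2^j$. We have
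$$|\langle w_{\epsilon,k},e_\omega\rangle|^2=2^jN^{-1}P_\epsilon(\omega),\qquad \Pi_\epsilon K^{\pm1}v_{\epsilon,x}=T_\epsilon S_\mu^{\pm1}(x)\,v_{\epsilon,x}.\tag{2.2}$$
In particular, the variance $\sigma_\epsilon^2=\langle Kw_{\epsilon,k},w_{\epsilon,k}\rangle$ is the mean of $T_\epsilon S_\mu$ over $G_{N/2^j}$.

A *basis* $B$ of the library is obtained from $V_\emptyset$ by repeated splittings $V_\epsilon=V_{\epsilon0}\oplus V_{\epsilon1}$. It consists of the packets of the unsplit words, called *leaves*. Let $K_B$ be the diagonal part of $K$ in $B$.

**Definition 2.1.** A library *whitens* $S$ if there is a constant $C$ such that, for every $N$, some basis $B$ satisfies
$$C^{-1}K_B\le K\le CK_B\quad\text{for all allowed }\mu.\tag{2.3}$$

Equivalently, the correlation matrices of the noise coefficients have bounded condition numbers.

## 2.3. The criterion

By (2.1), each frequency $\omega$ defines a probability distribution $P_\epsilon(\omega)$ on the words of any given length. Call $\epsilon$ *singular* if $P_\epsilon(a)>0$ for some $a\in Z$. Prefixes of singular words are singular, and every singular word has a singular child. A *singular branch* is an infinite word all of whose prefixes are singular. Let $B_N^*$ be the basis obtained by splitting exactly the singular words of length less than $J$.

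**Theorem 2.1.** (Whitening criterion) *For a library and a spectrum $S$, the following are equivalent.*

1. *There is a constant $\kappa$ such that, along some sequence with $N\to\infty$ and $\mu\to0$, we have $D\le K\le\kappa D$ for a positive matrix $D$ diagonal in some basis of the library.*
2. *The following Muckenhoupt constant is finite:*
$$Q=\sup_{\epsilon\ \mathrm{singular}}\ \sup_{x\notin2^{|\epsilon|}Z}\ T_\epsilon S(x)\,T_\epsilon S^{-1}(x).$$
3. *The library whitens $S$, and (2.3) holds with $B=B_N^*$.*

*Proof.* See Appendix A. ∎

The criterion forbids a pole to share a word with a regular frequency aliased to it. We formulate this property as
$$a\in Z,\quad 2^{|\epsilon|}(a-b)=0,\quad P_\epsilon(a)P_\epsilon(b)>0\quad\Longrightarrow\quad b\in Z.\tag{2.4}$$

**Proposition 2.2.**

1. *If $Q<\infty$, then (2.4) holds with the stronger conclusion $\nu(b)=\nu(a)$.*
2. *If (2.4) holds, there are at most $\#Z$ singular words of each length and at most $\#Z$ singular branches. For every $a\in Z$ and all large $j$, some word $\epsilon$ of length $j$ satisfies*
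$$|m^\epsilon(2^ja)|\in\{0,1\}.\tag{2.5}$$

*Proof.* (1) Take $x=2^{|\epsilon|}(a+h)$ with $h\ne0$ small, and keep one term in each factor defining $Q$. This gives
$$P_\epsilon(a+h)P_\epsilon(b+h)\left(\frac{S(a+h)}{S(b+h)}\right)^{\pm1}\le Q .$$
Now let $h\to0$.

(2) For singular $\epsilon$, (2.4) and the second identity in (2.1) give $\sum_{b\in Z}P_\epsilon(b)\ge1$. Summed over all words of a given length, these quantities add up to $\#Z$. This proves both bounds.

The number of singular words is nondecreasing in the length, hence eventually constant. From then on, each singular word has exactly one singular child. Choose $\epsilon$ of large length $j$ with $P_\epsilon(a)>0$. Then one of $P_{\epsilon0}(a)$, $P_{\epsilon1}(a)$ vanishes, which is (2.5). ∎

The minimax theory of [KM03] uses only the inequality $K_B\le\lambda K$. For blurs, this weaker property already forces (2.4).

**Proposition 2.3.** *Suppose $\nu\ge1$ on $Z$. If (2.4) fails, there is $c>0$ such that, for large $N$ and $\mu\le N^{-2}$, every basis with $K_B\le\lambda K$ has $\lambda\ge cN$.*

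*Proof.* Let $\epsilon,a,b$ violate (2.4). Let $\omega\in G_N$ be nearest to $a$ and put $\omega'=\omega+b-a$, which lies in $G_N$ for large $N$.

Consider the leaves $\epsilon'$ which are prefixes or extensions of $\epsilon$. Each satisfies $P_{\epsilon'}(\omega')\ge P_\epsilon(\omega')P_{\epsilon'}(\omega)$, because the factors beyond depth $|\epsilon|$ agree at $\omega$ and $\omega'$. Their packets $w$ span a space containing $V_\epsilon$, so $\sum_w|\langle w,e_\omega\rangle|^2\ge P_\epsilon(\omega)$. Since $\langle Kw,w\rangle\ge S_\mu(\omega)|\langle w,e_\omega\rangle|^2$,
$$\lambda S(\omega')\ge\langle K_Be_{\omega'},e_{\omega'}\rangle\ge S_\mu(\omega)P_\epsilon(\omega')\sum_w|\langle w,e_\omega\rangle|^4\ge\frac{S_\mu(\omega)P_\epsilon(\omega')P_\epsilon(\omega)^2}{N}.$$
Finally, $S_\mu(\omega)\ge cN^2$, while $S(\omega')\to S(b)<\infty$. ∎

### 2.3.1. Comments on Theorem 2.1

1. No best basis search is needed for whitening. If any bases work, then $B_N^*$ does.
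2. The theorem also settles separable blurs of images, for the anisotropic bases obtained by splitting in either coordinate. If both factors of $K_1\otimes K_2$ are whitened, the product basis works. Conversely, suppose $D\le K_1\otimes K_2\le\kappa D$ with $D$ diagonal in an anisotropic basis. Restrict to vectors $f\otimes w$, where $w$ is the packet of a fixed word $\epsilon''$ of length $J$. Only leaves $(\epsilon,\epsilon')$ with $\epsilon'$ a prefix of $\epsilon''$ contribute, and their first components are the leaves of a one-dimensional basis. This gives condition (1) for $K_1$. The same argument applies to $K_2$.

# Chapter 3. Applying the criterion to three classes of filters

## 3.1. The classification

For a library of Daubechies type, the scaling function $\phi$ is defined by $\hat\phi(\xi)=\prod_{k\ge1}m(\xi/2^k)$. It is a compactly supported $L^2$ function [Dau92, §6.2].

**Theorem 3.1.** (Classification of whitenable spectra) *Let $S$ be a spectrum.*

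1. *A library of Daubechies type whitens $S$ if and only if all of the following hold:*
   - *$Z$ consists of dyadic rationals;*
   - *$\nu$ takes the same value at any two dyadic rationals with the same reduced denominator;*
   - *$\phi\in H^{\bar\nu}(\mathbb R)$.*
2. *Some stationary library whitens $S$ if and only if $Z$ consists of rationals.*
3. *Some library whitens $S$ if and only if the binary expansion of every $a\in Z$ terminates or has runs of equal digits of bounded length.*

*Proof.* We prove here that the arithmetic conditions are necessary. If the library whitens $S$, then $Q<\infty$ and (2.5) holds.

For a filter of Daubechies type, $|m|\in\{0,1\}$ only at $0$ and $1/2$. Hence every $a\in Z$ is dyadic. If $a\in Z$ and $b$ have the same denominator $2^k$, $k\ge1$, then $P_\epsilon(a)P_\epsilon(b)>0$ for $\epsilon=0^{k-1}1$. Proposition 2.2 gives $\nu(a)=\nu(b)$.

For any filter, the set where $|m|\in\{0,1\}$ is finite. In a stationary library the orbit $(2^ja)$ is therefore finite, and $a$ is rational.

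In a general library, $|m^\epsilon|^2$ is even, so it equals $1/2$ at $\pm1/4$. By Bernstein's inequality its Lipschitz constant is at most $2\pi\ell$. Thus (2.5) keeps $2^ja$ at distance at least $1/(4\pi\ell)$ from $\pm1/4$ for large $j$. It follows that
$$\inf\{|\cos(2\pi2^ja)|:\ a\in Z,\ j\ge0,\ 2^ja\ne\pm\tfrac14\}>0.\tag{3.1}$$
This is equivalent to the condition in (3). Indeed, a dyadic $a$ has a finite orbit. For any other $a$, we have $|2^{j+1}a-\frac12|<2^{-n-1}$ exactly when the binary expansion of $2^{j+1}a$ starts with $10^n$ or $01^n$.

The Sobolev condition and sufficiency in (1) are proved in Appendix B. Sufficiency in (2) and (3) is proved in Appendix C, with the filters of the next section. ∎

### 3.1.1. Comments on Theorem 3.1

1. A blur vanishing only at $\pm1/8$ is not whitened by any Daubechies library, since it does not also vanish at $\pm3/8$.
2. The numbers in (3) form a null set. For almost every $a$, no library whitens the blur $(1,-2\cos2\pi a,1)$.
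3. For blurs, parts (2) and (3) remain true if (2.3) is weakened to $K_B\le CK$. Their necessity used only (2.4), which Proposition 2.3 supplies.

## 3.2. Construction of adapted filters

Fix an even integer $r\ge2$, a number $0<c\le1$, and integers $k\ge1$ and $n\ge rk/c^2$. For a set $\mathcal A\subset[c,1]$ with at most $k$ elements, define
$$\rho(t,v)=\Big(\frac{1-t^2}{1+v^2}\Big)^{2n}\prod_{\tau\in\mathcal A}\Big(\frac{\tau^2-t^2}{\tau^2+v^2}\Big)^{r},\qquad g(t)=\frac2\pi\int_0^\infty\frac{t\,(1-\rho(t,v))}{t^2+v^2}\,dv .$$
As a function of $s=t^2$, the quotient $g(t)/t$ is a Hermite interpolant of $s^{-1/2}$. The choice $\mathcal A=\emptyset$ leads to a Daubechies filter.

**Proposition 3.2.** *There is a filter $m$ of length $4n+2rk$ with $m(0)=1$ and*
$$|m(\omega)|^2=\tfrac12\big(1+g(\cos2\pi\omega)\big).$$
*All zeros of $|m|^2$ have order at least $r$. For $0\le t\le1$ and $\tau\in\mathcal A$,*
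$$0\le g(t)\le1,\qquad t\,(1-g(t))\le n^{-1/2}c^{-2r}|t^2-\tau^2|^r.\tag{3.2}$$

*Proof.* Write $\rho$ as a product of factors $1-(t^2+v^2)/(\tau_i^2+v^2)$, with $\tau_i\in\mathcal A\cup\{1\}$. Telescoping gives
$$\frac{1-\rho(t,v)}{t^2+v^2}=\sum_i\frac1{\tau_i^2+v^2}\prod_{i'<i}\frac{\tau_{i'}^2-t^2}{\tau_{i'}^2+v^2}.$$
Hence $g$ is an odd polynomial of degree less than $4n+2rk$.

For $0<t\le1$, the number $1-g(t)$ is the average of $\rho(t,v)$ against the probability density $\frac2\pi t/(t^2+v^2)$. Therefore $0\le1-g(t)\le\rho(t,0)$. The inequalities $1-t^2\le e^{-t^2}$ and $|1-t^2/\tau^2|\le e^{t^2/c^2}$ give
$$\rho(t,0)\le e^{-nt^2},\qquad \rho(t,0)\le e^{-nt^2}c^{-2r}|t^2-\tau^2|^r .$$
Since $te^{-nt^2}\le n^{-1/2}$, we obtain (3.2).

On $[0,1]$, the function $1-g$ vanishes only on $\mathcal A\cup\{1\}$, and there to order at least $r$. The Fejér–Riesz lemma [Dau92, §6.1] provides $m$ with real coefficients. The filter identity holds because $g$ is odd. ∎

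Since $|m|^2\ge1/2$ on $[-1/4,1/4]$, these filters generate compactly supported orthonormal wavelets [Dau92, §6.3].

# Chapter 4. The classification applied to box car blurs

The box car of length $L\ge2$ has $S(\omega)=L^2\sin^2(\pi\omega)/\sin^2(L\pi\omega)$. Thus $Z=\{1/L,\dots,(L-1)/L\}$ and $\nu=1$ on $Z$. Theorem 3.1 gives at once:

**Corollary 4.1.** *A library of Daubechies type whitens the box car of length $L$ if and only if $L$ is a power of two and $\phi\in H^1$. For every $L$, some stationary library whitens it.*

We now measure the failure. In this chapter $\mu=0$, and the zeros of the blur are rational but not dyadic, as for a box car of odd length. Then $\operatorname{dist}(G_N,Z)\ge c/N$ and $\operatorname{cond}K\asymp N^{2\bar\nu}$.

## 4.1. The condition number

**Proposition 4.2.** *Let the library be of Daubechies type. Let $D=\sum_wd_w\,ww^T$ with $d_w\ge0$, where $w$ runs over all packets and their circular shifts. If $D\le K\le\kappa D$, then $\kappa\ge c\operatorname{cond}K$.*

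The choice of a multiple of the identity for $D$ already attains $\kappa=\operatorname{cond}K$.

*Proof.* Since $\kappa\ge1$, we may assume that $N$ is large. Take $a$ with $\nu(a)=\bar\nu$ and $k$ with $a+2^{-k}\notin Z$. Let $\omega\in G_N$ be nearest to $a$ and put $\omega'=\omega+2^{-k}$.

The products $P_\epsilon(\omega)$ and $P_\epsilon(\omega')$ differ only in their first $k$ factors. At $\omega'$ these are bounded below, because $a+2^{-k}$ is not dyadic. Hence $P_\epsilon(\omega')\ge c_0P_\epsilon(\omega)$ for all $\epsilon$, and (2.2) gives
$$\kappa S(\omega')\ge\kappa\langle De_{\omega'},e_{\omega'}\rangle\ge c_0\kappa\langle De_\omega,e_\omega\rangle\ge c_0S(\omega).\tag{4.1}$$
Here $S(\omega')$ is bounded and $S(\omega)\ge cN^{2\bar\nu}$. ∎

### 4.1.1. Comments on Proposition 4.2

The bound is already large for the parameters of the cameraman experiment in [Fos05]: $L=9$, side length $256$, and the Symmlet of length $20$. Take $k=1$ and $\omega=57/256$. Daubechies' formula gives
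$$\tfrac12<|m(\omega)|^2=\tfrac12+\frac{19!}{(9!)^2}\int_{1/2}^{\cos^2\pi\omega}s^9(1-s)^9\,ds\le\tfrac12+\frac{19!}{(9!)^2\,4^9}\cdot\frac{\cos2\pi\omega}{2}<0.81 .$$
So $c_0=19/81$ is allowed in (4.1). Moreover $S(\omega)/S(\omega')=\tan^2(57\pi/256)\cot^2(\pi/256)>4695$. Hence $\kappa>1100$. For images, testing on $e_\omega\otimes e_\omega$ and $e_{\omega'}\otimes e_{\omega'}$ gives $\kappa>10^6$ in every anisotropic packet basis.

## 4.2. The excess code length

Encoding the noise as if its coefficients in $B$ were independent costs, on average,
$$\Delta(B)=\tfrac12\log_2\det K_B-\tfrac12\log_2\det K$$
extra bits. Let $\Delta_{N,j}$ be the minimum of $\Delta(B)$ over bases of depth at most $j$. Their packets have length at most $\ell2^j$.

For a library of Daubechies type, let $\gamma(a)\in[0,\infty)$ be the mean of $-\log_2|2m_0m_1|$ over the cycle which the orbit $(2^la)$ eventually enters.

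**Theorem 4.3.** (Code length against packet length)

1. *For a library of Daubechies type, fixed $0\le\alpha<1$ and $j=\lfloor\alpha J\rfloor$,*
$$\Delta_{N,j}=\tfrac12\max_{a\in Z}\big(2\nu(a)-1-\alpha\gamma(a)\big)_+\,N\log_2N+O\big(N\sqrt{\log N}\big).$$
2. *For a library which whitens $S$, we have $\Delta_{N,j}=O(N)$ as soon as $2^j\ge\log_2N$.*

*Proof.* See Appendix D. ∎

A bounded excess per sample thus requires Daubechies packets whose length is a power of $N$, whereas adapted packets of length $O(\log N)$ suffice.

## 4.3. The ideal risk

The benchmark for selecting coefficients in $B$ is the ideal risk of [DJ94],
$$\mathcal R(\theta,B)=\sum_{w\in B}\min\big(\langle\theta,w\rangle^2,\langle Kw,w\rangle\big).$$

**Proposition 4.4.** *Consider a box car of odd length $L\ge3$.*

1. *For a library of Daubechies type there are $c,\beta>0$ such that, whenever $\|\theta\|_1\le cN^\beta$, we have $\mathcal R(\theta,B)=\|\theta\|_2^2$ in every basis.*
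2. *For the stationary library of Appendix C, $\mathcal R(\theta,B_N^*)\le C\|\theta\|_1^{4/3}$ for all $N$ and $\theta$.*

*Proof.* See Appendix D. ∎

In the first case, an oracle choosing both the basis and the coefficients to keep does no better than the estimate $0$. A spike of height $A$ then has ideal risk $A^2$, against $O(A^{4/3})$ in the second case.

## 4.4. Discussion

Bounded variation of $S$ on nominal frequency boxes does not ensure whitening, because aliasing in the first few splittings cannot be undone by later ones. It is the filter that must be adapted to the blur.

Our results concern circular convolution, and the filter lengths obtained from the proof are large and have not been optimized. Proposition 4.4 does not apply to methods which shrink in the Fourier domain before selecting coefficients, such as [NCB04].

# Bibliography

[ADS04] A. Aricò, M. Donatelli and S. Serra-Capizzano, *V-cycle optimal convergence for certain (multilevel) structured linear systems*, SIAM J. Matrix Anal. Appl. **26** (2004), 186–214.

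[AP08] A. M. Atto and D. Pastor, *Central limit theorems for wavelet packet decompositions of stationary random processes*, arXiv:0802.0797.

[CF06] J. J. Collet and M. J. Fadili, *Simulation of Gegenbauer processes using wavelet packets*, arXiv:math/0608613.

[CMW92] R. R. Coifman, Y. Meyer and M. V. Wickerhauser, *Size properties of wavelet packets*, in Wavelets and their Applications, Jones and Bartlett, 1992, 453–470.

[Dah96] W. Dahmen, *Stability of multiscale transformations*, J. Fourier Anal. Appl. **2** (1996), 341–361.

[Dau92] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[DJ94] D. L. Donoho and I. M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika **81** (1994), 425–455.

[Fos05] E. Fossgaard, *An invariant bayesian model selection principle for gaussian data in a sparse representation*, arXiv:cs/0512079.

[FS91] G. Fiorentino and S. Serra, *Multigrid methods for Toeplitz matrices*, Calcolo **28** (1991), 283–305.

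[KM03] J. Kalifa and S. Mallat, *Thresholding estimators for linear inverse problems and deconvolutions*, Ann. Statist. **31** (2003), 58–109.

[KMR03] J. Kalifa, S. Mallat and B. Rougé, *Deconvolution by thresholding in mirror wavelet bases*, IEEE Trans. Image Process. **12** (2003), 446–457.

[NCB04] R. Neelamani, H. Choi and R. Baraniuk, *ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems*, IEEE Trans. Signal Process. **52** (2004), 418–433.

[Nie26] M. Nielsen, *Mean size and Schauder-basis properties of Daubechies wavelet packets*, arXiv:2609.32904.

[Oja01] H. Ojanen, *Orthonormal compactly supported wavelets with optimal Sobolev regularity*, Appl. Comput. Harmon. Anal. **10** (2001), 93–98.

[TTV15] C. Thiele, S. Treil and A. Volberg, *Weighted martingale multipliers in the non-homogeneous setting and outer measure spaces*, Adv. Math. **285** (2015), 1155–1188; arXiv:1411.5345.

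[Whi01] B. Whitcher, *Simulating Gaussian stationary processes with unbounded spectra*, J. Comput. Graph. Statist. **10** (2001), 112–134.

# Appendix A. The whitening criterion

Write $\|f\|_K^2=\langle Kf,f\rangle$, and use the same symbol for the induced operator norm. Applying $\Pi_\epsilon$ to $f=K^{-1}v_{\epsilon,x}$ and using (2.2) gives
$$T_\epsilon S_\mu(x)\,T_\epsilon S_\mu^{-1}(x)\le\|\Pi_\epsilon\|_K^2,\qquad x\in G_{N/2^{|\epsilon|}}.\tag{A.1}$$
The implication (3)⇒(1) of Theorem 2.1 is immediate.

## A.1. Proof that (1) implies (2)

Along the given sequence, the grids become dense and $S_\mu\to S$ locally uniformly off $Z$.

Suppose a singular word $\epsilon$ of length $j$ is a leaf infinitely often. The coefficients of $v_{\epsilon,x}$ in the packets $w_{\epsilon,k}$ all have the same modulus, so $\langle Dv_{\epsilon,x},v_{\epsilon,x}\rangle$ does not depend on $x$. Hence $T_\epsilon S_\mu$ varies by a factor of at most $\kappa$ on the grid. In the limit, $T_\epsilon S$ is bounded off $2^jZ$. This is impossible, since for some $a\in Z$
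$$T_\epsilon S(2^j(a+h))\ge P_\epsilon(a+h)S(a+h)\to\infty\qquad(h\to0).$$

Apply this to all prefixes of a fixed singular word $\epsilon$. Far enough along the sequence, $V_\epsilon$ is spanned by basis vectors. Then $\Pi_\epsilon$ commutes with $D$, and
$$\Pi_\epsilon K\Pi_\epsilon\le\kappa\,\Pi_\epsilon D\Pi_\epsilon\le\kappa D\le\kappa K .$$
Passing to the limit in (A.1) gives $Q\le\kappa$.

## A.2. Proof that (2) implies (3)

We use the following case of [TTV15, Theorem 3.1].

> Let $E_0,\dots,E_J$ be the conditional expectations for a decreasing sequence of $\sigma$-algebras on a finite probability space. Let $W>0$ satisfy $(E_lW)(E_lW^{-1})\le Q'$ for all $l$. If $|s_l|\le1$, then $\sum_{l<J}s_l(E_l-E_{l+1})$ has norm at most $C_0Q'$ on $L^2(W)$. The constant $C_0\ge1$ is absolute.

If $E_0$ is the identity, then $E_J=I-\sum_{l<J}(E_l-E_{l+1})$. Adding a term $s_JE_J$ therefore raises the bound to at most $3C_0Q'$.

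It suffices to treat $\mu>0$, since the case $\mu=0$ follows by continuity at fixed $N$. For singular $\epsilon$,
$$T_\epsilon S_\mu\cdot T_\epsilon S_\mu^{-1}=T_\epsilon S_\mu\cdot T_\epsilon S^{-1}+\mu\,T_\epsilon S_\mu\le Q+1\tag{A.2}$$
off $2^{|\epsilon|}Z$, and by continuity on all of $\mathbb T$.

**Step 1: the projections along a branch are conditional expectations.** Fix a singular branch, and write $M_l,P_l,T_l,\Pi_l,v_{l,x}$ for the objects attached to its prefix of length $l$.

Assume first that $M_J$ has no zero on $G_N$. By (2.1), $P_J$ is a probability on $G_N$. The map
$$F\longmapsto\sum_\omega F(\omega)M_J(\omega)e_\omega$$
is unitary from $L^2(P_J)$ to $\mathbb C^N$, and it carries multiplication by $S_\mu$ to $K$. Since $M_J/M_l$ is a function of $2^l\omega$, it carries the indicator of $\{2^l\omega=x\}$ to a nonzero multiple of $v_{l,x}$.

Thus $\Pi_l$ corresponds to the conditional expectation $E_l$ given $2^l\omega$, and $E_lF(\omega)=T_lF(2^l\omega)$. By (A.2) and the quoted theorem,
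$$\Big\|\sum_{l<J}s_l(\Pi_l-\Pi_{l+1})+s_J\Pi_J\Big\|_K\le3C_0(Q+1).\tag{A.3}$$

If $M_J$ has zeros on $G_N$, note that the argument involves only finitely many pairs of filter values, at grid points $y$ and $y+\frac12$. It uses only that each pair is a unit vector. Perturb these pairs to unit vectors with nonzero entries, and pass to the limit with $N$ and $\mu$ fixed. This proves (A.3) in general.

**Step 2: the leaves decouple.** Each leaf of $B_N^*$ is a singular word of length $J$ or the sibling of a singular word. Its projection therefore occurs in (A.3) for some singular branch. Assign each leaf to one such branch. By Proposition 2.2 there are at most $\#Z$ branches, so for $|s_\epsilon|\le1$,
$$\Big\|\sum_{\epsilon\ \mathrm{leaf}}s_\epsilon\Pi_\epsilon\Big\|_K\le\Lambda:=3C_0(Q+1)\,\#Z.\tag{A.4}$$
For $s_\epsilon=\pm1$ this operator is its own inverse, so it is also bounded below by $1/\Lambda$. Averaging squared norms over the signs gives
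$$\Lambda^{-2}K\le\sum_{\epsilon\ \mathrm{leaf}}\Pi_\epsilon K\Pi_\epsilon\le\Lambda^2K.\tag{A.5}$$

**Step 3: the noise in each leaf is nearly white.** Singular leaves are one-dimensional. Let $\epsilon$ be a nonsingular leaf, of length $j$. It remains a leaf for all larger $N$. Hence (A.1), (A.4) and continuity give $T_\epsilon S_\mu\cdot T_\epsilon S_\mu^{-1}\le\Lambda^2$ on $\mathbb T$.

For real $x$ and $0\le k<2^j$, put $\omega_k(x)=(x+k)/2^j$ and $Y_k(x)=M_\epsilon(\omega_k(x))$. Then $Y(x)$ is a unit vector whose entries are exponential sums with frequencies in $[-\ell,0]$. Bernstein's inequality, applied to its inner products with unit vectors, gives
$$\|Y(x)-Y(x')\|_2\le2\pi\ell\,|x-x'| .$$

Put $\delta=1/(12\pi\ell\,\#Z)$ and let $|x-x'|\le\delta$. Call $k$ *bad* if $\operatorname{dist}(\omega_k(x),Z)\le2\delta2^{-j}$, and *good* otherwise. There are at most $\#Z$ bad indices. Since $M_\epsilon$ vanishes on $Z$, each of them has $|Y_k(x)|\le4\pi\ell\delta$. Therefore
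$$\sum_{k\ \mathrm{good}}|Y_k(x)Y_k(x')|\ge1-2\pi\ell\delta-4\pi\ell\delta\,\#Z\ge\tfrac12 .$$

For good $k$, the distance between $\omega_k(x)$ and $\omega_k(x')$ is at most half of $\operatorname{dist}(\omega_k(x),Z)$. Hence $S_\mu(\omega_k(x))\le C_SS_\mu(\omega_k(x'))$, with $C_S\ge1$ depending only on $S$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le C_S\,T_\epsilon S_\mu^{-1}(x)\,T_\epsilon S_\mu(x')\le C_S\Lambda^2\,\frac{T_\epsilon S_\mu(x')}{T_\epsilon S_\mu(x)}.$$
Chaining at most $\lceil1/\delta\rceil$ such steps yields
$$\max T_\epsilon S_\mu\le H\min T_\epsilon S_\mu,\qquad H=(4C_S\Lambda^2)^{\lceil1/\delta\rceil}.\tag{A.6}$$

By (2.2), $\Pi_\epsilon K\Pi_\epsilon$ lies between $H^{-1}\sigma_\epsilon^2\Pi_\epsilon$ and $H\sigma_\epsilon^2\Pi_\epsilon$. Together with (A.5), this gives (2.3) with $C=H\Lambda^2$. ∎

# Appendix B. Filters of Daubechies type

The first lemma concerns a single word of an arbitrary library.

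**Lemma B.1.** *Let $|\epsilon|=j$ and suppose that all zeros of $P_\epsilon$ have order at least $2\bar\nu$. Suppose that, for each $x$, the function $\nu$ has a constant value $\nu_\epsilon(x)$ on $\{b:2^jb=x,\ P_\epsilon(b)>0\}$. Then, with constants depending on $\epsilon$,*
$$T_\epsilon S^{\pm1}(y)\asymp\prod_{x\in2^jZ}|y-x|^{\mp2\nu_\epsilon(x)} .$$
*In particular $T_\epsilon S\cdot T_\epsilon S^{-1}$ is bounded.*

*Proof.* Off $2^jZ$, both sides are continuous and positive. Let $x\in2^jZ$ and $y=x+2^jh$ with $h\to0$. The terms $P_\epsilon(b+h)S^{\pm1}(b+h)$ with $P_\epsilon(b)>0$ have exact order $|h|^{\mp2\nu_\epsilon(x)}$, and by (2.1) there is at least one. The other terms are $O(1)$ for $S$ and $O(|h|^{2\bar\nu})$ for $S^{-1}$. ∎

Now let the library be of Daubechies type, and let $q$ be the order of the zero of $m$ at $1/2$. Then $\hat\phi$ vanishes only at the nonzero integers, each time to order $q$. Put $\Phi=|\hat\phi|^2$ and $F_s(\omega)=|\omega|^s$.

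**Lemma B.2.** *For $p>0$, the products $T_{0^j}F_{2p}\cdot T_{0^j}F_{-2p}$ are bounded off $0$, uniformly in $j$, if and only if $\phi\in H^p$. In that case $p<q$.*

*Proof.* For real $\omega\in[-\frac12,\frac12]$ we have $P_{0^j}(\omega)=\Phi(2^j\omega)/\Phi(\omega)\asymp\Phi(2^j\omega)$. Thus, for $0\ne x\in(-\frac12,\frac12]$,
$$T_{0^j}F_s(x)\asymp2^{-js}\sum_{-2^{j-1}<x+n\le2^{j-1}}\Phi(x+n)\,|x+n|^s ,$$
where $|x+n|$ is the ordinary absolute value. Let $\Sigma_s(x)$ be the sum over all integers $n$.

The case $s=0$ gives $\Sigma_0\asymp1$, and hence $\Sigma_{-2p}(x)\asymp|x|^{-2p}$. The products are therefore bounded exactly when
$$\Sigma_{2p}(x)\le C|x|^{2p}.\tag{B.1}$$
Integrating (B.1) gives $\phi\in H^p$.

Conversely, let $\phi\in H^p$. For $t\in[\frac14,\frac12]$,
$$\Phi(2^j+t)=\Phi\big(\tfrac12+t2^{-j-1}\big)\,\big|m\big(\tfrac12+t2^{-j-1}\big)\big|^2\prod_{k=1}^j|m(t2^{-k})|^2\ge c\,4^{-jq}.$$
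So $\phi\notin H^q$, and $p<q$.

For $n\ne0$, Taylor's formula and the Sobolev inequality on a unit interval give
$$\Phi(x+n)\le2|x|^{2q}\int_{n-1/2}^{n+1/2}\big(|\hat\phi^{(q)}|^2+|\hat\phi^{(q+1)}|^2\big).$$
Since $\phi$ has compact support, $t^q\phi(t)$ and $t^{q+1}\phi(t)$ belong to $H^p$. The terms with $n\ne0$ therefore contribute $O(|x|^{2q})$ to $\Sigma_{2p}(x)$, which proves (B.1). ∎

**End of the proof of Theorem 3.1(1).** We may assume the two arithmetic conditions. Fix $k$ with $2^kZ=\{0\}$. The singular words of length at least $k$ are the words $\epsilon0^j$ with $\epsilon$ singular of length $k$, and $T_{\epsilon0^j}=T_{0^j}T_\epsilon$.

Suppose $Q<\infty$. Choose $a$ with $\nu(a)=\bar\nu$ and $\epsilon$ of length $k$ with $P_\epsilon(a)>0$. Then $T_\epsilon S^{\pm1}\ge cF_{\mp2\bar\nu}$. Near $0$ this follows by keeping the term belonging to $a$, and elsewhere by continuity. Lemma B.2 gives $\phi\in H^{\bar\nu}$.

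Suppose instead that $\phi\in H^{\bar\nu}$. Then the zeros of every $P_\epsilon$ have order at least $2q>2\bar\nu$. To check the other hypothesis of Lemma B.1, let $a\in Z$ have denominator $2^i$, and let $2^{|\epsilon|}(a-b)=0$ and $P_\epsilon(a)P_\epsilon(b)>0$.

- If $i>|\epsilon|$, then $b$ also has denominator $2^i$.
- If $i\le|\epsilon|$, then $i$ is the position of the last letter $1$ in $\epsilon$, or $0$ if there is none. The same rule determines the denominator of $b$.

In both cases $\nu(b)=\nu(a)$.

Lemma B.1 now bounds the contribution to $Q$ of the finitely many words of length at most $k$. For $|\epsilon|=k$ it gives $T_\epsilon S^{\pm1}\asymp F_{\mp2\nu_\epsilon(0)}$, so Lemma B.2 bounds the contribution of the words $\epsilon0^j$. Hence $Q<\infty$. ∎

# Appendix C. The adapted libraries

We prove sufficiency in parts (2) and (3) of Theorem 3.1. Let $c$ be the infimum in (3.1), and let $r>2\bar\nu$ be even. Write $a_l=2^la$ and
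$$\mathcal A_l=\{|\cos2\pi a_l|:a\in Z\}\setminus\{0\}.$$
At depth $l$, use the filter of Proposition 3.2 with $\mathcal A=\mathcal A_l$ and $k=\#Z$. If $Z$ consists of rationals, use instead the finite set $\mathcal A=\bigcup_l\mathcal A_l$ and $k=\#\mathcal A$ at every depth, which gives a stationary library. The integer $n$ is the same at every depth and is fixed below. We must show that $Q<\infty$.

Let $I_0=\{|\omega|\le\frac14\}$ and $I_1=\{|\omega|\ge\frac14\}$. For the filter at depth $l$,
$$|m_i(\omega)|^2=\tfrac12\big(1-g(|\cos2\pi\omega|)\big),\qquad\omega\in I_{1-i}.\tag{C.1}$$
If $a\in Z$ and $a_l\ne\pm\frac14$, it follows that $|m_i(\pm a_l)|$ is $1$ when $a_l\in I_i$, and $0$ otherwise.

Put $d(x,y)=\big||x|-|y|\big|$, the distance from $x$ to $\{y,-y\}$. Then $d(2x,2y)\le2d(x,y)$, with equality when $x$ and $y$ lie in the same $I_i$.

**Step 1: a fixed word.** Let $\epsilon=\epsilon_0\cdots\epsilon_{j-1}$ and $a\in Z$ satisfy $P_\epsilon(a)>0$. Then $a_l\in I_{\epsilon_l}$ for all $l<j$.

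Suppose $b_j=a_j$ and $P_\epsilon(b)>0$. We show by downward induction that $b_l=\pm a_l$. If $b_{l+1}=\pm a_{l+1}$ but $b_l\ne\pm a_l$, then $b_l=\pm a_l+\frac12$ and $a_l\ne\pm\frac14$. This gives $m_{\epsilon_l}(b_l)=0$, a contradiction. Hence $b=\pm a$, and Lemma B.1 applies to every word.

If $a'\in Z$ also has $P_\epsilon(a')>0$, then $2^jd(a,a')=d(a_j,a'_j)\le\frac12$. Choose $j_0$ so large that for $j\ge j_0$ this forces $a'=\pm a$, and that $a_l\ne\pm\frac14$ for all $l\ge j_0$ and $a\in Z$.

The words of length less than $j_0$ contribute a finite amount to $Q$. Let $|\epsilon|=j_0$ and $P_\epsilon(a)>0$, and put $s=2\nu(a)<r$ and $d_l=d(\cdot,a_l)$. Lemma B.1 gives
$$T_\epsilon S^{\pm1}\asymp d_{j_0}^{\mp s}.\tag{C.2}$$
The singular descendants of $\epsilon$ are obtained by appending, at each depth $l\ge j_0$, the unique letter $i$ with $a_l\in I_i$.

**Step 2: one step along the branch.** For that letter, put $\mathcal T_lF(x)=\sum_{2y=x}|m_i(y)|^2F(y)$. Let $f(\delta)=\delta^s+\delta^r$. We claim that, for $n$ large,
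$$\mathcal T_l\big[d_l^{-s}\big]\le2^s\,d_{l+1}^{-s},\qquad\mathcal T_l\big[f(d_l)\big]\le2^{-s}f(d_{l+1}).\tag{C.3}$$
The first inequality follows from $d_{l+1}(2y)\le2d_l(y)$.

For the second, let $y\in I_i$ and $y'=y+\frac12\in I_{1-i}$ be the preimages of $x$. Put
$$\delta=d_{l+1}(x),\qquad t=|\cos2\pi y|=|\cos2\pi y'|,\qquad\tau=|\cos2\pi a_l|\ge c .$$
Then $d_l(y)=\delta/2$, and
$$d(y,y')=2\big||y|-\tfrac14\big|\le t/2,\qquad|t-\tau|\le2\pi\min\big(d_l(y),d_l(y')\big).$$
In particular $|t^2-\tau^2|\le2\pi\delta$.

We also have $f(d_l(y'))-f(d_l(y))\le C_1t$, with $C_1$ depending only on $c,r,s$. If $t\ge c/2$, this holds because $0\le f\le2$ on $[0,\frac12]$. If $t<c/2$, both distances lie in $[c/(4\pi),\frac12]$, where $f$ is Lipschitz.

By (C.1) and (3.2),
$$\begin{aligned}\mathcal T_l[f(d_l)](x)&=f(\delta/2)+\tfrac12(1-g(t))\big(f(d_l(y'))-f(d_l(y))\big)\\&\le2^{-s}\delta^s+\big(2^{-r}+C_1n^{-1/2}(2\pi/c^2)^r\big)\delta^r .\end{aligned}$$
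Since $r>s$, the last coefficient is at most $2^{-s}$ for large $n$. Fix one $n\ge rk/c^2$ which serves all $a\in Z$. This proves (C.3).

**Step 3: iteration.** From (C.2), (C.3) and $\delta^s\le f(\delta)\le2\delta^s$, the singular descendant $\epsilon'$ of length $j$ satisfies
$$T_{\epsilon'}S\le C\,2^{sj}d_j^{-s},\qquad T_{\epsilon'}S^{-1}\le C\,2^{-sj}d_j^{\,s}\qquad\text{off }2^jZ.\tag{C.4}$$
Multiplying these bounds gives $Q<\infty$, and Theorem 2.1 completes the proof. ∎

# Appendix D. Code length and ideal risk

## D.1. Variances in a library of Daubechies type

Put $W_\epsilon=2^{|\epsilon|}P_\epsilon$, and let $\epsilon|k$ be the prefix of length $k$. For $|\epsilon|=j\le J$, the function $W_\epsilon$ has mean $1$ on $G_N$, and
$$\sigma_\epsilon^2=N^{-1}\sum_{\omega\in G_N}W_\epsilon(\omega)S(\omega).$$

The orbit of $Z$ is finite and avoids $0$ and $\frac12$. Hence $\log|m_0|$ and $\log|m_1|$ are Lipschitz on its $h$-neighbourhood, for some $0<h\le\frac14$. Summing a geometric series gives, uniformly in $\epsilon$ and $k$,
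$$W_{\epsilon|k}(\omega)\asymp W_{\epsilon|k}(a)\qquad\text{if }a\in Z,\ |\omega-a|\le h2^{-k}.\tag{D.1}$$
If $2^j\le hN$, we may apply this at the grid point nearest to $a$. Together with $\sigma_\epsilon^2\ge\min S$, this gives
$$\sigma_\epsilon^2\ge c\max\big(1,\ N^{2\nu(a)-1}W_\epsilon(a)\big).\tag{D.2}$$

For an upper bound, $\operatorname{dist}(G_N,Z)\ge c/N$ implies that on the grid
$$S(\omega)\le C+C\sum_{a\in Z}\sum_{k=0}^J4^{\nu(a)k}\,\mathbf 1\{|\omega-a|\le h2^{-k}\}.$$
On the interval in the $k$th term, $\omega\mapsto2^k\omega$ maps the grid points injectively into $G_{N/2^k}$. Factor $W_\epsilon(\omega)$ as $W_{\epsilon|\min(k,j)}(\omega)$ times a function of $2^k\omega$ with mean $1$ on $G_{N/2^k}$. For $k\ge j$, that function is the constant $1$. Then (D.1) gives
$$\sigma_\epsilon^2\le C\sum_{a\in Z}\sum_{k=0}^J2^{(2\nu(a)-1)k}\,W_{\epsilon|\min(k,j)}(a).\tag{D.3}$$

## D.2. Proof of Theorem 4.3

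(1) Since $\sigma_\epsilon^2=\frac12(\sigma_{\epsilon0}^2+\sigma_{\epsilon1}^2)$, concavity of the logarithm shows that splitting never increases $\Delta$. The minimum is therefore attained at uniform depth $j$. Also $\log\det K=\sum_\omega\log S(\omega)=O(N)$. Thus
$$\Delta_{N,j}=\tfrac N2\,\mathbb E\log_2\sigma_\epsilon^2+O(N),$$
where $\epsilon$ is uniform on $\{0,1\}^j$.

For $k\le j$, write $\log_2W_{\epsilon|k}(a)=-\gamma(a)k+X_k(a)+O(1)$. Here $X_k(a)$ is a sum of $k$ independent, bounded, centred variables. By Doob's inequality, $X=\max_{a,k}|X_k(a)|$ has mean $O(\sqrt J)$.

The function $k\mapsto(2\nu(a)-1)k-\gamma(a)\min(k,j)$ is convex, so its maximum on $[0,J]$ is attained at an endpoint. Hence (D.2) and (D.3) give
$$\Big|\log_2\sigma_\epsilon^2-\max_a\big((2\nu(a)-1)J-\gamma(a)j\big)_+\Big|\le X+O(\log J).$$
Taking expectations proves (1).

(2) By Theorem 2.1, $\Delta(B_N^*)=O(N)$. Cutting its tree at depth $j$ changes at most $\#Z\cdot N2^{-j}$ basis vectors. All variances lie in $[c,CN^{2\bar\nu}]$, so $\Delta$ changes by $O(NJ2^{-j})$. ∎

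## D.3. Proof of Proposition 4.4

(1) For a packet $w$ of a word $\epsilon$ of length $j$, Fourier inversion gives
$$\|w\|_\infty\le b_\epsilon:=2^{-j/2}\max_x\sum_{2^j\omega=x}|M_\epsilon(\omega)| .$$
The product form of $M_\epsilon$ gives $b_{\epsilon\epsilon'}\le b_\epsilon b_{\epsilon'}$, and the Cauchy–Schwarz inequality gives $b_\epsilon\le1$.

For $j\ge1$, equality requires $|M_\epsilon|$ to be constant on some set $\{2^j\omega=x\}$. Comparing $\omega$ with $\omega+\frac12$ then shows that $|m|^2=\frac12$ at all $2^j$ of its points. This is impossible once $2^j\ge2\ell$. Hence $\|w\|_\infty\le C2^{-\beta_1j}$ for some $\beta_1>0$.

For $a\in Z$ we have $W_\epsilon(a)\ge2^{-\beta_2j}$ with some $\beta_2\ge1$. Put $\alpha=1/(2\beta_2)$. There are two cases.

- If $j\le\alpha J$, then (D.2) gives $\sigma_\epsilon^2\ge cN^{1/2}$ for large $N$, and $\|w\|_\infty\le1$.
- If $j>\alpha J$, then $\sigma_\epsilon\ge c$ and $\|w\|_\infty\le CN^{-\alpha\beta_1}$.

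Thus $\|w\|_\infty\le CN^{-\beta}\sigma_\epsilon$ for all packets, with $\beta=\min(\frac14,\alpha\beta_1)$ and with $C$ enlarged to cover bounded $N$. If $\|\theta\|_1\le N^\beta/C$, every coefficient satisfies $|\langle\theta,w\rangle|\le\sigma_\epsilon$, which proves (1).

(2) Let $\epsilon$ be a leaf of $B_N^*$ of length $j$. We first show that $\sigma_\epsilon^2\le C4^j$. For $j=J$ this follows from $S\le CN^2$ on the grid. Otherwise $\epsilon$ is nonsingular. Choose $x$ at distance at least $1/(2\#Z)$ from $2^jZ$. Its preimages are at distance at least $2^{-j}/(2\#Z)$ from $Z$, so $T_\epsilon S(x)\le C4^j$. The claim follows from (A.6) as $\mu\to0$.

Next, (C.4) with $s=2$ gives $T_{\epsilon'}S^{-1}\le C4^{-|\epsilon'|}$ for every singular word $\epsilon'$. The bound passes to its children by averaging. So each packet $w$ of $\epsilon$ has $\langle K^{-1}w,w\rangle\le C4^{-j}$. By Fourier inversion and the Cauchy–Schwarz inequality,
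$$\|w\|_\infty^2\le\big(1+4^j\langle K^{-1}w,w\rangle\big)\cdot\frac1N\sum_{\omega\in G_N}\frac1{1+4^jS^{-1}(\omega)}\le C2^{-j}.$$

Put $A=\|\theta\|_1$. Each sample lies in the supports of at most $\ell$ packets of $\epsilon$, so $\sum_k|\langle\theta,w_{\epsilon,k}\rangle|\le C2^{-j/2}A$. Since $\min(z^2,\sigma^2)\le\sigma|z|$, the leaf contributes at most
$$C\min\big(2^{-j}A^2,\ 2^{j/2}A\big)$$
to the ideal risk. There are at most $2\#Z$ leaves of each length, and summing over $j$ gives $CA^{4/3}$. ∎
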